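# Deterministic Leader Tracking against Byzantine Attacks: A Settling Deadline Can Cost a Linear Factor in Key-Edge Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Liang, Cui, Liang and Huang defend a twin layer against $f$-local Byzantine attacks by adding reliable *key edges*. This paper determines how little data such edges can carry if every twin must estimate the position of a leader with bounded acceleration to within $\varepsilon$. The twins are deterministic and know the graph, the Byzantine set is fixed, links have no delay, and ordinary links have unlimited rate. Each key edge is charged its worst-case long-run bit rate, and timing carries no free information.

Let $R_0$ be the rate needed on a single link. Let $\tau$ and $\tau^*$ be the integer and fractional hitting numbers of the follower sets that an attacker can isolate. If the settling time may depend on the execution, the infimum of the total rate is exactly $\tau^*R_0$. If one settling time must serve all executions, it is $\Theta(\tau R_0)$ in any fixed dimension. For every $f\ge1$ and $\delta>0$ there are bounded-degree networks of $N$ followers with $\tau^*\le1+\delta$ and $\tau=\Omega(N)$. On them, nearly one link's worth of trusted data protects the whole network, while a deadline costs a factor $\Theta(N)$, the largest possible order.

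**Index Terms:** Byzantine attacks, data rate, leader tracking, resilient control, twin layer.

## I. Introduction

Leader tracking in multi-agent systems depends on relayed information, so a few corrupted links can mislead many followers. The usual defense combines local filtering with a robust topology [2]. It has been developed for reference tracking [3], dynamic leaders [4], distributed observers [5] and multi-hop relaying [6]. When the topology is not robust enough, trusted components can replace the missing redundancy [7].

Gong et al. [1] place this trust in a virtual twin layer (TL). Every twin computes correctly, the ordinary links leaving Byzantine agents may be falsified, and a governor adds key edges that cannot be attacked. Their heuristic seeks few key edges that make the TL strongly $(2f+1)$-robust, and they state a finite settling time for the resulting estimator. Each key edge carries a complete real-valued estimate of the leader. The number of edges therefore does not measure how much communication must be protected.

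Data-rate theorems measure communication for estimation and control [8]. In distributed computing, Liang and Vaidya [9] reach at least one third of the capacity of Byzantine broadcast, for long messages and at most $f$ faults in total. They route along arborescences, run a separate linear equality test, and apply dispute control [10]. Naor and Roth [11] showed that coding reduces the cost of storing a file in a network to a fractional covering number.

However, a moving leader must be reported in real time, whereas [9] and [11] code over long messages that are available in advance. We know of no earlier bound on the rate of trusted links for Byzantine-resilient tracking. Under the model of Section III, our contributions are as follows.

1. For *eventual* tracking, a cut condition describes the closure of the achievable key-edge rates. The optimal total is exactly $\tau^*R_0$ (Theorem 1).
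2. For *uniform* tracking, which has a common settling deadline, the optimal total has order $\tau R_0$. We also determine the trade-off between rate, final error and peak error, up to factors depending only on the dimension (Theorem 2).
3. The two costs differ by a factor $\Theta(N)$ on suitable bounded-degree networks (Theorem 3). On these networks, our design saves a factor $\Omega(N)$ over every robust augmentation in which each key edge separately conveys the leader's position. With a deadline, a full stream to each member of a smallest hitting set is optimal up to a dimension-dependent factor on every network.

Our protocols borrow the pattern of routing, testing and auditing from [9]. The new step in Theorem 1 lets the same trusted bits serve for immediate delivery and for later verification.

**Notations:** $\|\cdot\|$ is the maximum norm, and $\mathbf I[a,b]=\{a,\dots,b\}$. An edge $(j,i)$ has tail $j$ and head $i$. The $l$th unit vector is $e_l$, and $\langle x,y\rangle=\sum_l x_ly_l$.

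## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a digraph on the followers $\mathcal F=\mathbf I[1,N]$. Its edges are called *ordinary*. A nonempty set $\mathcal V_p$ of followers is pinned to the leader, and $\mathcal V_{np}=\mathcal F\setminus\mathcal V_p$.

A set $X\subseteq\mathcal F$ is *$f$-local* if every follower has at most $f$ in-neighbors in $X$. Subsets of $f$-local sets are $f$-local. For $S\subseteq\mathcal F$, let $\partial S$ be the set of followers outside $S$ that have an ordinary edge into $S$.

**Definition 1 (isolable set).** A nonempty set $S\subseteq\mathcal V_{np}$ is *isolable* if $\partial S$ is $f$-local.

**Definition 2 (hitting numbers).** The number $\tau$ is the least size of a set that meets every isolable set. The number $\tau^*$ is the minimum of $\sum_iw_i$ over all $w\ge0$ with $\sum_{i\in S}w_i\ge1$ for every isolable $S$.

Either $\tau=\tau^*=0$, or $1\le\tau^*\le\tau\le N$.

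**Lemma 1 (Edmonds [12]).** Consider a finite directed multigraph with a root. If at least $k$ arcs enter every nonempty vertex set that avoids the root, then there are $k$ arc-disjoint spanning arborescences directed away from the root.

### B. Causal Codes for a Single Link

Fix $u_{\max}>0$. Let $\mathcal U_L$ be the set of trajectories $s:[0,L]\to\mathbb R^q$ with $s(0)=\dot s(0)=0$ and acceleration bounded by $u_{\max}$.

**Definition 3 (code).** An *$(L,\varepsilon)$-code* is a finite full binary tree with the following labels.

- Each internal vertex $\sigma$ has a time $t_\sigma\in(0,L]$ and a binary question about $s|_{[0,t_\sigma]}$. Times do not decrease along paths.
- Each vertex $\sigma$ has an estimate $\hat s_\sigma:(0,L]\to\mathbb R^q$.

A walk starts at the root and leaves $\sigma$ at time $t_\sigma$ for the child given by the answer. If $\sigma(t)$ is its position after all moves at times at most $t$, we require $\|\hat s_{\sigma(t)}(t)-s(t)\|\le\varepsilon$ for all $s\in\mathcal U_L$ and $t\in(0,L]$.

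Let $\nu(L,\varepsilon)$ be the least depth of such a code, and put
$$R_0(\varepsilon)=\sup_{L>0}\nu(L,\varepsilon)/L.$$

**Lemma 2.** We have $R_0(\varepsilon)=\gamma_q\sqrt{u_{\max}/\varepsilon}$ for a constant $\gamma_q\in[q/\sqrt2,\,5q]$.

**Proof.** Rescaling space by $\varepsilon$ and time by $\sqrt{\varepsilon/u_{\max}}$ gives the formula, so assume $u_{\max}=\varepsilon=1$. For $L>\sqrt2$, the $2^q$ constant inputs in $\{-1,1\}^q$ give final positions more than $2$ apart. They must lead to different leaves, so $\nu(L,1)\ge q$.

For the upper bound, let $h^2=2/5$ and extend $s$ by zero to negative times. Round $s(nh)$ to $a_n\in h^2\mathbb Z^q$. Every coordinate of $(a_n-2a_{n-1}+a_{n-2})/h^2$ lies in $\mathbf I[-3,3]$, so $3q$ bits at time $nh$ determine $a_n$. At time $(n+\theta)h$ with $0\le\theta<1$, the estimate $(1+\theta)a_n-\theta a_{n-1}$ has error at most
$$\tfrac12h^2\theta(1+\theta)+\tfrac12h^2(1+2\theta)\le1.$$
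Hence $\nu(L,1)\le3qL/h<5qL$. $\blacksquare$

## III. Problem Formulation

### A. System Model

As in [1], the leader is a double integrator,
$$\dot s_0=v_0,\qquad \dot v_0=u_0,\qquad \|u_0(t)\|\le u_{\max},$$
with $s_0\in\mathbb R^q$ and an unknown measurable input. We take $s_0(0)=v_0(0)=0$.

Each follower $i$ has a twin that outputs an estimate $\hat s_i(t)$. The twins know $\mathcal G$, $\mathcal V_p$, $f$, $u_{\max}$ and the time. Pinned twins observe the leader's state. Ordinary edges have unlimited rate. Communication has no delay, and one instant may contain finitely many rounds.

### B. Byzantine Attack Model

**Assumption 1 ($f$-local attack).** The Byzantine agents form an unknown, fixed, $f$-local set $\mathcal B$. A fully informed attacker may replace the signal on any ordinary edge whose tail is in $\mathcal B$. All twins, including those of $\mathcal B$, compute correctly. Key edges cannot be altered.

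A leader input and an attack together give an *execution*.

### C. Key Edges and Related Assumptions

A key edge $(j,i)$ may join any two twins. It is an array of binary cells, initially zero, which $j$ writes and $i$ reads. Each read returns one cell, and $j$ is not told of it. Only finitely many reads occur in bounded time.

This covers periodic digital channels and every schedule that the receiver can compute. It excludes unmetered signalling by arrival times, which could convey a real number with one pulse.

**Assumption 2 (deterministic local protocol).** An execution up to time $t$ is uniquely determined by the leader's trajectory and the attack signals up to $t$. For $S\subseteq\mathcal V_{np}\setminus\mathcal B$, the actions of the twins in $S$ are determined by the ordinary signals that have entered $S$ and by the values already read on key edges entering $S$.

The *rate* of a key edge is
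$$r_{ji}=\sup_{\text{executions}}\ \limsup_{t\to\infty}\ \frac{\text{number of reads on }(j,i)\text{ in }[0,t]}{t}.$$
The *cost* of a protocol is $\sum_{j,i}r_{ji}$. Thus each edge is provisioned before the attack is known, and bursts are allowed.

### D. Problem Statement

A protocol achieves *eventual $\varepsilon$-tracking* if every execution has a time $T$ such that
$$\|\hat s_i(t)-s_0(t)\|\le\varepsilon\qquad\text{for all }i\in\mathcal F\text{ and }t\ge T.$$
It achieves *uniform $\varepsilon$-tracking* if one $T$ serves all executions. As in [1], the twins of Byzantine agents must track too.

**Problem (minimum key-edge rate).** Find the infima $C_{\rm ev}(\varepsilon)$ and $C_{\rm un}(\varepsilon)$ of the costs of these two tasks. For $\bar\varepsilon\ge\varepsilon$, find the infimum $C(\varepsilon,\bar\varepsilon)$ over protocols that achieve both eventual $\varepsilon$-tracking and uniform $\bar\varepsilon$-tracking. $\square$

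## IV. Main Results

### A. Eventual Tracking: The Fractional Hitting Number

We first turn the leader's trajectory into a bit stream. The intervals $[\ell L,(\ell+1)L]$, $\ell\ge0$, are called *frames*.

**Lemma 3.** Fix $\varepsilon,\eta>0$. For all large $L$, with $b=\lfloor(1+\eta)R_0(\varepsilon)L\rfloor$, there is an encoding with the following properties.

- **(P1)** Each frame has a string of at most $b$ bits. Each bit has a release time in that frame, at which the pinned twins know it.
- **(P2)** A fixed rule maps the earlier bits of the current frame to the next release time, or to "stop". On arbitrary bits, the rule gives nondecreasing times in the frame and stops after at most $b$ bits.
- **(P3)** The bits released up to time $t$ determine $s_0(t)$ within $\varepsilon$.

**Proof.** Choose $\varepsilon'<\varepsilon$ with $R_0(\varepsilon')\le(1+\eta/2)R_0(\varepsilon)$, and put $\alpha=\varepsilon-\varepsilon'$. Round $s_0(\ell L)$ to $\xi_\ell\in\alpha\mathbb Z^q$ and $v_0(\ell L)$ to $\zeta_\ell\in(\alpha/L)\mathbb Z^q$. Set $\xi_{-1}=\zeta_{-1}=0$. The integer vectors
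$$(\xi_\ell-\xi_{\ell-1}-L\zeta_{\ell-1})/\alpha,\qquad L(\zeta_\ell-\zeta_{\ell-1})/\alpha$$
have norm at most $u_{\max}L^2/\alpha+2$. Release them at time $\ell L$ in a header of fixed length $O(\log L)$.

Then apply an optimal $(L,\varepsilon')$-code to $s_0(\ell L+t)-s_0(\ell L)-tv_0(\ell L)$. Adding $\xi_\ell+t\zeta_\ell$ to its estimate gives error at most $\varepsilon'+\alpha=\varepsilon$. The frame uses at most $R_0(\varepsilon')L+O(\log L)\le b$ bits. $\blacksquare$

The *word* of a frame is its string padded with zeros to length $b$. By (P2), no complete string is a prefix of another, so the word determines the string. Hence a twin that follows (P2) and ends with the correct word has obtained every bit at its release time.

**Theorem 1.** Let Assumptions 1 and 2 hold, and write $R_0=R_0(\varepsilon)$.

(a) The rates of every protocol for eventual $\varepsilon$-tracking satisfy
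$$\sum_{j\notin S,\ i\in S}r_{ji}\ge R_0\qquad\text{for every isolable }S.\tag{1}$$

(b) Let nonnegative numbers $r_{ji}$ satisfy (1), and let $\delta>0$. Some protocol achieves eventual $\varepsilon$-tracking with rate at most $r_{ji}+\delta$ on every ordered pair. Its error exceeds $\varepsilon$ only within at most $|\mathcal B|$ intervals, whose length is independent of the execution.

Consequently,
$$C_{\rm ev}(\varepsilon)=\tau^*R_0(\varepsilon).\tag{2}$$

**Proof of (a).** Fix an isolable set $S$, a twin $i\in S$ and $L>0$. Let $\mathcal B=\partial S$ send the constant signal zero into $S$. Suppose that the leader's input has been chosen up to time $\ell L$. Its continuations are
$$s_0(\ell L+t)=s_0(\ell L)+tv_0(\ell L)+s(t),\qquad s\in\mathcal U_L.$$

We claim that some continuation causes, during $(\ell L,(\ell+1)L]$, either an error above $\varepsilon$ at $i$ or at least $\nu(L,\varepsilon)$ reads on key edges entering $S$. By Assumption 2, the values read so far determine both the time of the next such read and the estimate of $i$. Each value is a function of $s$ up to the time of its read. If the claim failed, subtracting the known affine term from the estimates would give an $(L,\varepsilon)$-code of depth below $\nu(L,\varepsilon)$, a contradiction.

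Choose such a continuation in every frame. In the resulting execution, only finitely many frames contain an error above $\varepsilon$. The left side of (1) is therefore at least $\nu(L,\varepsilon)/L$. Take the supremum over $L$.

**Proof of (b).** Fix integers $k,M\ge1$ and $\eta>0$. Apply Lemma 3 with $L$ so large that $2^b>2^NkN$. Regard words as elements of $\mathbb F=\mathrm{GF}(2^b)$, with bitwise addition. One pinned twin acts as the governor.

*Step 1: Routes.* For $i\in\mathcal V_{np}$, divide the key edge $(j,i)$ into $\lceil kr_{ji}/R_0\rceil$ parallel arcs, called *lanes*. For an $f$-local set $X$, form a multigraph from all lanes and $k$ copies of each ordinary edge with tail outside $X$ and head in $\mathcal V_{np}$. Merge $\mathcal V_p$ into a root, with each arc remembering its original tail.

Let $S\subseteq\mathcal V_{np}$ be nonempty. If $\partial S\not\subseteq X$, then $k$ copies of an ordinary edge enter $S$. Otherwise $S$ is isolable, and at least $k$ lanes enter it by (1). Lemma 1 gives arc-disjoint spanning arborescences $T^X_1,\dots,T^X_k$. Fix them for every $X$.

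*Step 2: Coefficients.* We choose a vector $\lambda_a\in\mathbb F^k$ for every lane $a$ so that the following holds for every $f$-local $X$.

> $(*)$ Let $y^i\in\mathbb F^k$, $i\in\mathcal F$, vanish on $\mathcal V_p$. Suppose that $y^j=y^i$ on every ordinary edge $(j,i)$ with $j\notin X$ and $i\in\mathcal V_{np}$, and that $\langle\lambda_a,y^j-y^i\rangle=0$ on every lane $a=(j,i)$. Then all $y^i$ vanish.

For each arc of $T^X_l$, $l\in\mathbf I[1,k]$, keep one equation: $y^j_l=y^i_l$ for an ordinary arc, and the lane equation for a lane. This is a square system of order $k|\mathcal V_{np}|$. If $\lambda_a=e_l$ for the lanes of $T^X_l$, then coordinate $l$ is constant along $T^X_l$, so the only solution is zero.

The determinant is thus a nonzero polynomial in the $\lambda_a$, of degree at most $kN$. The product over all $X$ has degree below $|\mathbb F|$, so it is nonzero at some point. That point gives $(*)$.

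*Step 3: Real-time delivery.* Divide time into *blocks* of $Mk$ frames, indexed in lexicographic order by $(p,l)\in\mathbf I[1,M]\times\mathbf I[1,k]$. At the start of a block, all twins know the earlier words and a common set $D\subseteq\mathcal B$ of convicted agents. Initially $D=\varnothing$.

Let $m_{p,l}$ be the true words of the block and $m_p=(m_{p,1},\dots,m_{p,k})$. Let $m^i$ be the copy obtained by twin $i$, so that $m^i=m$ for pinned twins. In every copy, put $m_0=m_{M+1}=0$.

For a lane $a$, let $\mu_a=e_l$ if $a\in T_l^D$, and let $\mu_a=0$ if $a$ is in none of these trees. Define
$$\varphi_{a,p}(m)=\langle\mu_a,m_p\rangle+\langle\lambda_a,m_{p-1}\rangle,\qquad p\in\mathbf I[1,M+1].\tag{3}$$
Call the second term the *mask*. In each block, the lane $a=(j,i)$ uses $M+1$ fresh arrays of $b$ cells. Array $p$ will finally hold $\varphi_{a,p}(m^j)$.

Frame $(p,l)$ travels along $T_l^D$. Twin $i$ applies (P2) to its own bits of that frame. At the indicated time, it takes its next bit, say bit $n$, from its parent $j$ as follows.

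- On an ordinary arc, $j$ displays the bits it has obtained. Twin $i$ takes bit $n$, or zero if no valid bit appears.
- On a lane, $j$ writes cell $n$ of array $p$ as soon as it obtains bit $n$, after adding bit $n$ of its own mask. Twin $i$ reads that cell and subtracts bit $n$ of its own mask.

Within an instant, bit $n$ passes down the tree, level by level, before bit $n+1$. At the end of the block, the tail of each lane writes all remaining cells, and the head then reads all unread cells. Every cell is written once and read once.

*Step 4: Tests.* Each $i\in\mathcal V_{np}$ now performs two tests.

- **(T1)** On each lane $a=(j,i)$, twin $j$ sends the number of ones in its arrays. Twin $i$ checks that it read this number of ones, and that the string it read from array $p$ equals $\varphi_{a,p}(m^i)$ for every $p$.
- **(T2)** On each ordinary edge $(j,i)$ with $j\notin D$, twin $j$ sends $m^j$. Twin $i$ checks that it receives $m^i$.

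The governor reads a one-bit failure flag from each unpinned twin and returns their disjunction.

Suppose that no test fails. A deceived twin may have read a cell before it was written, but such a read returns zero. Equal counts therefore imply that every read returned the final value of its cell; this is Berger's check [13]. With $y^i=m^i-m$, test (T1) gives $\varphi_{a,p}(y^j-y^i)=0$ on every lane. Since $D\subseteq\mathcal B$, test (T2) gives $y^j=y^i$ on every ordinary edge with $j\notin\mathcal B$ and $i\in\mathcal V_{np}$.

We now argue backwards in $p$, as in backward decoding [14]. All $y^i_{M+1}$ vanish. If all $y^i_p$ vanish, then (3) gives $\langle\lambda_a,y^j_{p-1}-y^i_{p-1}\rangle=0$ on every lane. By $(*)$ with $X=\mathcal B$, all $y^i_{p-1}$ vanish. Thus every copy is correct, and by (P3) the error was at most $\varepsilon$ throughout the block.

*Step 5: Audit.* If a test fails, every unpinned twin sends the governor its copy and the list of edges on which (T2) failed. Audits use key edges. There are two cases.

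Suppose that some copy is wrong. Take the first frame with a wrong word. In its tree, take a twin $i$ with a wrong word whose parent $j$ has the correct word. Then $j$ obtained every bit on time, and both twins have correct masks. If their arc were a lane, or an ordinary arc with $j\notin\mathcal B$, induction on the bits would show that $i$ obtains every bit correctly and on time. So the arc is ordinary and $j\in\mathcal B$. Also $j\notin D$, by the definition of the trees.

Suppose instead that all copies are correct. Then every cell was read after it was written, so (T1) passed everywhere. Hence (T2) failed on some edge, and its tail lies in $\mathcal B\setminus D$.

In both cases the governor identifies a new Byzantine agent. It announces that agent and the true words, and all twins update $D$. This restores the conditions of Step 3. There are at most $|\mathcal B|$ audits, each using finitely many bits.

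*Step 6: Rates.* Audits do not affect long-run rates. The rate on $(j,i)$ is at most
$$\frac{\lceil kr_{ji}/R_0\rceil\big((M+1)b+O(\log(Mb))\big)+1}{MkL}\le\Big(r_{ji}+\frac{R_0}{k}\Big)(1+\eta)\Big(1+\frac1M\Big)+o(1)$$
as $L\to\infty$. Take $k$ and $M$ large, $\eta$ small, and then $L$ large. This proves (b).

Finally, under (1) the weights $w_i=\sum_jr_{ji}/R_0$ are feasible in Definition 2, so the cost is at least $\tau^*R_0$. Conversely, for optimal weights $w$, assigning rate $w_iR_0$ to the edge from the governor to $i$ satisfies (1). This proves (2). $\blacksquare$

**Remark 1.** With one pinned twin, one unpinned twin and no ordinary edge, $\tau^*=1$. Thus $R_0(\varepsilon)$ is exactly the rate needed on a single link. $\square$

### B. Uniform Tracking: The Integer Hitting Number

The preceding protocol detects a deception only at the end of a block. With a deadline, every isolable set must receive trusted information in every short time window. A read cannot be divided among followers, and this leads to the integer $\tau$.

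**Theorem 2.** Under Assumptions 1 and 2,
$$\frac{\tau R_0(\varepsilon)}{10q}\le\frac\tau2\sqrt{\frac{u_{\max}}{\varepsilon}}\le C_{\rm un}(\varepsilon)\le\tau R_0(\varepsilon).\tag{4}$$
The lower bound already holds for the traffic in the execution with no attack and a leader at rest. Moreover, for $0<\varepsilon\le\bar\varepsilon$,
$$\max\Big\{\tau^*R_0(\varepsilon),\ \frac{\tau R_0(\bar\varepsilon)}{10q}\Big\}\le C(\varepsilon,\bar\varepsilon)\le\tau^*R_0(\varepsilon)+\sqrt2\,\tau R_0(\bar\varepsilon).\tag{5}$$

**Proof.** The first inequality in (4) follows from Lemma 2.

*Lower bound.* Let $T$ be a common settling time, and let $\mathsf X_0$ be the execution with no attack and $u_0=0$. Fix $\Delta>2\sqrt{\varepsilon/u_{\max}}$ and $t\ge T$. We claim that the twins that read a key edge during $[t,t+\Delta]$ in $\mathsf X_0$ meet every isolable set.

Suppose that they miss an isolable set $S$. In a second execution $\mathsf X_1$, the leader rests until time $t$ and then applies $u_0=u_{\max}e_1$. The set $\mathcal B=\partial S$ sends into $S$ the same ordinary signals as in $\mathsf X_0$.

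The two executions agree before $t$. In $\mathsf X_0$, the set $S$ makes no read during $[t,t+\Delta]$. By Assumption 2, it therefore behaves identically in both executions through time $t+\Delta$. At that time the two leader positions differ by $u_{\max}\Delta^2/2>2\varepsilon$, so one estimate cannot be within $\varepsilon$ of both. This proves the claim.

Every such window thus contains at least $\tau$ reads. Packing disjoint windows and letting $\Delta$ decrease to $2\sqrt{\varepsilon/u_{\max}}$ gives the bound.

*Upper bound.* Let $H\subseteq\mathcal V_{np}$ be a hitting set of size $\tau$, and call the twins in $H\cup\mathcal V_p$ *informed*. Use the stream of Lemma 3. We maintain that every twin knows all bits released so far, and hence the next release time. The twins also share a convicted set $D\subseteq\mathcal B$, whose ordinary messages they ignore.

At each release, the governor writes the new bit on a key edge to every unpinned twin. Only the twins in $H$ read it at once. For $N$ rounds, informed twins announce the true value on their ordinary edges, and every other twin announces all values in $\{0,1\}$ that it has heard.

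Consider the twins that cannot be reached from an informed twin along edges with tails outside $\mathcal B$. Their boundary lies in $\mathcal B$. If there were any such twins, they would form an isolable set missing $H$. Hence every uninformed twin hears the true value. If it hears only one value, it adopts that value. If it hears both, it reads the governor's cell. All twins therefore obtain every bit on time, and the error is at most $\varepsilon$ for all $t\ge0$.

At the end of each frame, an exchange of flags with the governor reveals whether an uninformed twin heard both values. If so, each uninformed twin reports, for each bit and value, the first round in which it heard that value and one sender in that round.

For a bit whose false value was heard, take a report of that value with the earliest round. The sender is informed or had not yet heard the false value, so it did not announce it. Its edge was falsified, and it belongs to $\mathcal B\setminus D$. The governor announces its conviction.

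Extra reads and audits thus occur in at most $|\mathcal B|$ frames. The cost is at most $(\tau b+2N)/L$. Letting $L\to\infty$ and $\eta\to0$ proves (4).

*Two tolerances.* The lower bound in (5) follows from (2) and (4). For the upper bound, run the protocol of Theorem 1 with tolerance $\varepsilon$ alongside the protocol above with tolerance $\bar\varepsilon/2$. Project the first estimate, coordinate by coordinate, onto the cube of radius $\bar\varepsilon/2$ around the second.

This cube contains $s_0(t)$. The projection therefore does not increase the first error, and it keeps that error at most $\bar\varepsilon$. Since $R_0(\bar\varepsilon/2)=\sqrt2R_0(\bar\varepsilon)$, (5) follows. $\blacksquare$

**Remark 2.** Fix $q$ and suppose that $\tau>0$. By (5), with a total budget $R$ the best eventual error is $\Theta(u_{\max}(\tau^*/R)^2)$ and the best uniform error is $\Theta(u_{\max}(\tau/R)^2)$. One protocol attains both orders. In particular, the convergence to zero sought in [1] is impossible at any finite cost. $\square$

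**Remark 3.** The lower bounds also apply to physical outputs under deterministic decentralized controllers. Indeed, a follower without a node attack can be simulated by its twin. Our upper bounds concern only the estimates on the TL. $\square$

### C. Networks with a Linear Gap

If $\tau>0$, Theorems 1 and 2 give $C_{\rm un}/C_{\rm ev}\le\tau/\tau^*\le N$. We now show that this order is attained.

**Theorem 3.** For every $f\ge1$ and $\delta>0$, there are constants $d$ and $c>0$ and networks with arbitrarily large $N$ such that:

1. all in-degrees and out-degrees in $\mathcal G$ are at most $d$;
2. there are $2f+1$ pinned followers, from which every follower is reachable;
3. $1\le\tau^*\le1+\delta$ and $\tau\ge cN$.

Under Assumptions 1 and 2, these networks satisfy, for every $\varepsilon>0$,
$$C_{\rm ev}(\varepsilon)\le(1+\delta)R_0(\varepsilon),\qquad C_{\rm un}(\varepsilon)\ge\frac{cN}{10q}R_0(\varepsilon).$$

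**Proof.** Choose $\eta\in(0,1/2]$ with $(1-\eta)^{-2}\le1+\delta$. Choose an integer $d\ge\max\{2f+1,f/\eta\}$ with $\mathrm e\,d^f(1-\eta)^{d-f-1}\le1/4$. Put $\theta=1/(1000d^3)$.

*Step 1: A base digraph.* Take independent uniform permutations $\pi_1,\dots,\pi_d$ of $\mathbf I[1,n]$, and draw the arcs $\pi_a(v)\to v$. With positive probability, both of the following hold.

- **(A)** If $U$ is nonempty and each vertex of $U$ receives at least $d-f$ arcs from $U$, then $|U|>(1-\eta)n$.
- **(B)** Every nonempty $U$ with $|U|\le\theta n$ spans fewer than $3|U|/2$ arcs.

To see this, let $|U|=z=xn$. Any $t$ specified arcs with heads in $U$ all have tails in $U$ with probability at most $x^t$. For $x\le1-\eta$, the probability that (A) fails at size $z$ is at most
$$\binom nz\binom df^zx^{(d-f)z}\le\big(\mathrm e\,d^fx^{d-f-1}\big)^z\le4^{-z}.$$
For $x\le\theta$ and $t=\lceil3z/2\rceil$, the probability that (B) fails at size $z$ is at most
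$$\binom nz\binom{dz}{t}x^t\le(\mathrm e/x)^z(2dx)^{3z/2}\le4^{-z}.$$
These bounds sum to at most $2/3$. Fix permutations satisfying (A) and (B).

The set reachable from vertex $1$ is invariant under every $\pi_a$, and so is its complement. By (A), each of them has more than $n/2$ vertices if it is nonempty. So every vertex is reachable from $1$.

*Step 2: The network.* Replace each vertex $v$ by a group $K_v$ of $2f+1$ followers. For each arc $\pi_a(v)\to v$, add a relay follower $\rho_{a,v}$. It has edges from all of $K_{\pi_a(v)}$ and to all of $K_v$. Pin $K_1$. Then $N=(d+2f+1)n$, and properties 1 and 2 hold.

*Step 3: The fractional bound.* Let $S$ be isolable, and put $U=\{v:K_v\cap S\ne\varnothing\}$. Each member of $S$ has at most $f$ in-neighbors outside $S$. Hence $\rho_{a,v}\in S$ implies $\pi_a(v)\in U$, and in particular $U$ is nonempty. For each $v\in U$, at least $d-f$ of the relays $\rho_{a,v}$ lie in $S$.

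By (A), $|U|>(1-\eta)n$, so $S$ contains more than $(1-\eta)^2dn$ relays. Give each of the $dn$ relays weight $1/((1-\eta)^2dn)$. These weights are feasible, so $\tau^*\le1+\delta$.

*Step 4: The integer bound.* We use an edge count familiar from contagious sets [15]. Let $h=\lfloor\theta n/4\rfloor\ge1$, and let $H$ be a set of fewer than $h$ followers. The set
$$A=\{1\}\cup\{v:K_v\cap H\ne\varnothing\}\cup\{\pi_a(v):\rho_{a,v}\in H\}$$
has at most $h$ vertices. Repeatedly add a vertex that receives at least $f+1\ge2$ arcs from the current set. If the size reached $4h$, the set would span at least $6h$ arcs, contrary to (B).

The process therefore stops with a nonempty complement $U$. Every vertex of $U$ receives at most $f$ arcs from outside $U$. Define
$$S=\bigcup_{v\in U}K_v\ \cup\ \{\rho_{a,v}:v\in U,\ \pi_a(v)\in U\}.$$
This set avoids $H$ and $K_1$. Its boundary consists of the relays $\rho_{a,v}$ with $v\in U$ and $\pi_a(v)\notin U$. There are at most $f$ of these for each $v$, and they send only to $K_v$. Thus $\partial S$ is $f$-local, and $H$ misses an isolable set.

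It follows that $\tau\ge h\ge cN$ with $c=\theta/(8(d+2f+1))$. The rate bounds follow from (2) and (4). $\blacksquare$

**Remark 4 (comparison with [1]).** No member of an isolable set has $2f+1$ ordinary in-neighbors outside it. Every augmentation to strong $(2f+1)$-robustness must therefore add an edge into each isolable set, and so uses at least $\tau$ key edges. If each edge separately conveys the leader's position within $\varepsilon$, the cost is at least $\tau R_0(\varepsilon)$ by Remark 1. On the networks above, Theorem 1 lowers this by a factor $\Omega(N)$. It does so with many low-rate edges, and does not reduce the number of edges. $\square$

**Remark 5 (the role of locality).** The proofs of Theorems 1 and 2 use only that subsets of admissible Byzantine sets are admissible. Suppose instead that at most $f\ge1$ agents are Byzantine in total. A minimal isolable set $S$ is a strong component of the graph obtained by deleting the edges that leave $\partial S$. There are thus at most $N(N+1)^f$ minimal isolable sets. For a family of $m$ sets, Lovász's bound [16] gives $\tau\le(1+\ln m)\tau^*$. A deadline then costs only a factor $O(f\log N)$. $\square$

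## V. Numerical Example

The bounds can be evaluated by hand on a complete digraph. Take $N=201$, one pinned follower, $f=100$ and $q=1$. The isolable sets are the subsets of the $200$ unpinned followers with at least $101$ members. Hence $\tau=100$ and, by symmetry, $\tau^*=200/101$.

Let $u_{\max}=1\ \mathrm{m/s^2}$ and $\varepsilon=1$ cm. Lemma 2 gives $R_0\le50$ bit/s. By Theorem 1, eventual tracking is possible with less than $100$ bit/s in total. By Theorem 2, uniform tracking needs at least $500$ bit/s.

With a budget of $100$ bit/s, (4) also rules out every uniform tolerance below $25$ cm. The twins can therefore settle within $1$ cm in every execution, although no protocol with this budget can exclude errors of nearly $25$ cm after any fixed time.

## VI. Conclusion

For deterministic twins on a known, delay-free network with a fixed $f$-local Byzantine set, the key-edge rate is governed by the isolable sets. Eventual tracking costs exactly their fractional hitting number times the single-link rate. A settling deadline replaces it, up to a dimension-dependent factor, by the integer hitting number. The ratio can be linear in the network size even with bounded degrees. The exact constant in (4), and the corresponding limits for randomized protocols and delayed links, are not determined here.

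## References

[1] X. Gong, Y. Liang, Y. Cui, S. Liang and T. Huang, "Resilient output consensus control of heterogeneous multi-agent systems against Byzantine attacks: A twin layer approach," arXiv:2303.15299, 2023.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[3] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values," *Proc. American Control Conf.*, 2018.

[4] H. Rezaee, T. Parisini and M. M. Polycarpou, "Resiliency in dynamic leader-follower multiagent systems," *Automatica*, vol. 125, 2021.

[5] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019.

[6] L. Yuan and H. Ishii, "Dynamic leader-follower consensus with adversaries: A multi-hop relay approach," arXiv:2511.19327, 2025.

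[7] W. Abbas, A. Laszka and X. Koutsoukos, "Improving network connectivity and robustness using trusted nodes with application to resilient consensus," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, 2018.

[8] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, no. 1, 2007.

[9] G. Liang and N. Vaidya, "Byzantine broadcast in point-to-point networks using local linear coding," arXiv:1106.1845, 2011.

[10] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," *Proc. Theory of Cryptography Conf.*, 2006.

[11] M. Naor and R. M. Roth, "Optimal file sharing in distributed networks," *SIAM J. Comput.*, vol. 24, no. 1, 1995.

[12] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, R. Rustin, Ed., 1973.

[13] J. M. Berger, "A note on error detection codes for asymmetric channels," *Information and Control*, vol. 4, no. 1, 1961.

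[14] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.

[15] A. Coja-Oghlan, U. Feige, M. Krivelevich and D. Reichman, "Contagious sets in expanders," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2015.

[16] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.
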